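# Private Online Pairwise Learning without Raw Records

Claude

*Autonomous unpublished manuscript*

## Abstract

An online pairwise learner is scored by pairing each new record with all earlier ones. The private algorithms of Huai et al. (2020) accordingly publish private models while keeping past records unprotected in memory. We ask whether this is necessary, and answer the question for their class of smooth convex AUC losses. If the learner's memory must also be differentially private, the optimal regret over $n$ rounds is $\Theta(n/\log^2 n)$, already for one fixed loss in dimension $O(\log n)$. Pointwise learning has no such barrier. The barrier disappears in two cases. First, any fixed amount of $\ell_2$ regularization permits regret $O(\log^2 n)$ in each fixed dimension, although the constant must grow exponentially in the square root of the condition number. Second, without regularization, regret $n^{1-\Omega(1)}$ is possible exactly when the loss is real-analytic, up to its behavior at the two ends of its range. Our algorithms are locally private and take $O(n^2d)$ arithmetic operations.

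## Introduction

Many learning tasks, including AUC maximization and bipartite ranking, measure a model on pairs of records. In the online formulation of Kar et al. (2013), the penalty in round $t$ is the average loss between the new record and its $t-1$ predecessors. Huai et al. (2020) introduced differential privacy (DP) to this problem. In dimension $d$, they give regret bounds of $\tilde O(\sqrt{dn}/\epsilon)$ for strongly convex losses and $\tilde O(\sqrt d\,n^{3/4}/\epsilon)$ for convex losses.

Their guarantee covers the published models only. A hospital running these algorithms must retain old patient records in order to pair them with new ones, and anyone who reads the server's memory sees those records. A pointwise learner can avoid this exposure: it takes a noisy gradient step, discards the record, and still has regret of order $\sqrt n$. A pairwise learner must summarize a record before it knows the models at which that record will be evaluated. This raises the question:

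*What regret can an online pairwise learner achieve when its memory must be as private as its output?*

Privacy of the memory is known as pan-privacy (Dwork et al. 2010). To our knowledge, it has not been studied for this regret. We work with the AUC losses of Huai et al., $\phi((y-y')\langle w,x-x'\rangle)$, where $\phi$ is convex, Lipschitz and smooth. Our contributions are as follows.

- First, we give locally private algorithms, whose server never sees a raw record. With the regularizer $\frac\alpha2\|w\|^2$, **LocPairStrC** has regret $e^{\tilde O(1/\sqrt\alpha)}\,d\log^2n\,\log(2/\delta)/\epsilon^2$. Without it, **LocPairC** has regret $O(n/\log^2n)$ for every $\phi$ and $n^{1-\Omega(1)}$ for analytic $\phi$, when $d\le\sqrt n$, $\epsilon=1$ and $\delta=1/n$. For the logistic loss its regret is $\tilde O(\sqrt{dn}/\epsilon)$.
- Second, we prove lower bounds for all pan-private learners. The rate $n/\log^2n$ is optimal up to a constant, and a factor $e^{\Omega(1/\sqrt\alpha)}$ is unavoidable. Analyticity is necessary for regret $n^{1-\Omega(1)}$ whenever $\phi'(0)<0$. In particular, replacing the logistic loss by the squared hinge loss raises the regret from $\tilde O(\sqrt n)$ to $\Omega(n/\log^3n)$ in logarithmic dimension.

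## Related Work

Later work on private pairwise learning improved the offline bounds, assuming a trusted curator (Xue et al. 2021; Yang et al. 2021; Wang et al. 2022). Buffer methods (Zhao et al. 2011; Kar et al. 2013) store fewer records, but store them raw. For the square loss, two moments summarize the past exactly (Gao et al. 2013). Bell et al. (2020) and Ghazi et al. (2023) estimate a fixed pairwise statistic under local privacy and do not consider regret.

The closest results concern *non-interactive* local learning of pointwise linear models (Smith, Thakurta, and Upadhyay 2017). There, Zheng, Mou, and Wang (2017) and Wang, Smith, and Xu (2019) replace the loss by an approximation whose gradient can be estimated privately. We borrow this idea and implement it with random Fourier features (Rahimi and Recht 2007). Dagan and Feldman (2020) prove exponential sample lower bounds in that model, which interaction removes. Our lower bounds hold despite interaction, apply to the larger class of pan-private learners, and match our upper bound.

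Our indistinguishability lemma adapts the hybrid argument of Cheu and Ullman (2021) for parities. The new ingredients are its conversion into a regret bound for an arbitrary loss, the connection to an analyticity theorem of Beurling (1970), and summaries centered at the current model.

## Preliminaries

Norms are Euclidean and $\mathrm i=\sqrt{-1}$. Constants are absolute unless we state a dependence. Two streams are neighbors if they differ in one record.

**Definition 1** (Differential privacy (Dwork et al. 2006)). *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta$ for every event $E$ and all neighbors $Z,Z'$.*

**Lemma 1** (Gaussian mechanism (Dwork and Roth 2014)). *Let $0<\epsilon\le1$ and $0<\delta<1$. A function of $\ell_2$-sensitivity $\Delta$ becomes $(\epsilon,\delta)$-DP when independent Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ is added to each coordinate.*

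**Lemma 2** (Bernstein's inequality). *Suppose martingale differences $Y_1,\dots,Y_N$ satisfy $\mathbb E[|Y_j|^p\mid\mathcal F_{j-1}]\le\frac{p!}2vB^{p-2}$ for all integers $p\ge2$. Then $\Pr[|\sum_jY_j|>\sqrt{2Nvx}+Bx]\le2e^{-x}$ for $x>0$. Hence, for $H\ge1$, the largest absolute value among $e^H$ such sums has second moment $O(NvH+B^2H^2)$.*

**Lemma 3** (Beurling 1970). *Let $f$ be continuous on a compact interval $I$. Suppose there are $C$ and $\varrho<2$ such that, for all $k\ge1$ and $u,v\in I$,*
$$\Big|\sum_{j=0}^k(-1)^{k-j}\binom kj f\Big(u+\frac jk(v-u)\Big)\Big|\le C\varrho^k .$$
*Then $f$ is real-analytic in the interior of $I$.*

## Pairwise Learning with Private Memory

A record is $z=(x,y)$, where $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. Models lie in the unit ball $\mathcal C$. We assume $n\ge3$ and $d\le n$.

**Assumption 1.** *The loss is*
$$\ell(w;z,z')=\phi\big((y-y')\langle w,x-x'\rangle\big)+\tfrac\alpha2\|w\|^2,\qquad 0\le\alpha\le1,$$
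*where $\phi:[-4,4]\to\mathbb R$ is convex and differentiable, $|\phi'|\le1$, and $\phi'$ is $1$-Lipschitz.*

Up to scaling, this is the AUC case of Assumption 1 in Huai et al. (2020).

**Example 1: Logistic loss.** $\phi(u)=\log(1+e^{-u})$, the loss used in their experiments.

**Example 2: Squared hinge loss.** $\phi(u)=\frac1{10}\max\{0,1-u\}^2$.

The learner announces $w_{t-1}\in\mathcal C$ before seeing $z_t$. Its penalty and regret are
$$\hat L_t(w)=\frac1{t-1}\sum_{j<t}\ell(w;z_t,z_j),\qquad \mathcal R=\sum_{t=2}^n\hat L_t(w_{t-1})-\min_{w\in\mathcal C}\sum_{t=2}^n\hat L_t(w).$$
The stream is arbitrary but fixed in advance, and we bound $\mathbb E\mathcal R$.

**Definition 2** (Pan-private learner). *The learner computes a state $S_t$ from $S_{t-1}$, $z_t$ and fresh randomness, and $w_t$ is a function of $S_t$. It is $(\epsilon,\delta)$-pan-private if $(S_t,w_1,\dots,w_{n-1})$ is $(\epsilon,\delta)$-DP for each fixed $t$.*

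This protects against a single reading of the memory, as in Amin, Joseph, and Mao (2020). The size of the state is unrestricted.

**Definition 3** (Locally private learner). *The owner of $z_t$ reads the public transcript and appends one message. For every preceding transcript, this message is $(\epsilon,\delta)$-DP as a function of $z_t$. Models are computed from the transcript.*

A locally private learner is pan-private, with the transcript as its state. Indeed, earlier messages do not depend on $z_t$, and later messages depend on it only through message $t$.

**Remark 1.** Two baselines are useful. Let $\sigma=17\sqrt{2\log(1.25/\delta)}/\epsilon$. For pointwise losses, gradient descent with noise of scale $O(\sigma)$ is locally private and has regret $O(\sigma\sqrt{dn})$. A pairwise learner that stores raw records achieves the same regret with private outputs. Changing $z_j$ moves the gradient by at most $8$ in round $j$ and by at most $8/(t-1)$ in round $t>j$. These sensitivities have a bounded sum of squares, so Gaussian composition (Bun and Steinke 2016) applies.

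## Locally Private Online Pairwise Learning

We treat strongly convex losses first and general convex losses afterwards. Both use Algorithm 1. Each user releases one noisy Fourier feature at a random frequency near a public center. Later users reweight these features to estimate their own gradients.

The algorithm takes a finite complex measure $\mu$ on $\mathbb R$, which represents $\phi'$ or an approximation to it. It also takes centers $c_j$, a bandwidth $m(\lambda)$ and a cutoff $K(\lambda,r)$, chosen in one of two ways.

- **Moving centers.** Set $c_j=w_{j-1}$, $m(\lambda)\equiv m>0$ and $K(\lambda,r)=\mathbb Ee^{2\mathrm i\lambda rZ/m}$. Here $Z$ has density proportional to $(\sin(z/4)/z)^4$. It is symmetric, has finite variance, and its characteristic function vanishes outside $[-1,1]$.
- **Fixed centers.** Set $c_j=0$, $m(\lambda)=1+2|\lambda|$ and $K\equiv1$.

Define
$$M=\int e^{m(\lambda)}\,d|\mu|,\qquad dP=\frac{e^{m(\lambda)}}M\,d|\mu|,\qquad q_r(u)=\int K(\lambda,r)e^{\mathrm i\lambda u}\,d\mu(\lambda).$$
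We require that $0<M<\infty$ and that $q_r$ is real with $|q_r|\le2$ on $[-4,4]$. The function $q_r$ stands in for $\phi'$ at distance $r$ from a center.

Write $s_j=y_jx_j$. In terms of the quantities published in Algorithm 1, put $p_j=2\lambda_j(w-c_j)$ and
$$W_j(w)=\frac{d\mu}{dP}(\lambda_j)\,K(\lambda_j,\|w-c_j\|)\,\exp\Big(\frac{m_j}2+\frac{\langle p_j,\zeta_j\rangle}{m_j}-\frac{\|p_j\|^2}{2m_j}\Big).$$
With the truncation level $\Lambda_t=M\sqrt{(t-1)/(d\log n)}$, the gradient estimate is
$$\hat g_t(w)=\frac2{t-1}\operatorname{Re}\sum_{j<t}W_j(w)\,\mathbf 1[|W_j(w)|\le\Lambda_t]\;e^{2\mathrm i\lambda_j\langle w,s_t\rangle}\big(A_j^{-y_t}s_t+B_j^{-y_t}\big).\tag{1}$$

**Algorithm 1: Locally Private Pairwise Gradient Descent (LocPair)**

Set $w_0=w_1=v_1=0$, and take $\sigma$ from Remark 1. "Noise" means independent $\mathcal N(0,\sigma^2)$ noise in every real coordinate. For $t=1,\dots,n$:

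1. The server publishes $c_t$, draws $\lambda_t\sim P$ and $\zeta_t\sim\mathcal N(0,m_tI_d)$ with $m_t=m(\lambda_t)$, and publishes both.
2. User $t$ computes $F_t=\exp\big(\mathrm i\langle2\lambda_tc_t+\zeta_t,s_t\rangle-\frac{m_t}2(1-\|s_t\|^2)\big)$.
3. For both $y\in\{\pm1\}$, the user publishes $(A_t^y,B_t^y)=\mathbf 1[y_t=y]\,F_t\cdot(1,s_t)+\text{noise}\in\mathbb C\times\mathbb C^d$.
4. If $t\ge2$, the user projects $\hat g_t(w_{t-1})$ onto the ball of radius $8$, obtaining $g_t$, and publishes $\tilde g_t=g_t+\text{noise}$.
5. If $t\ge2$, the server sets $v_t=\Pi_{\mathcal C}[v_{t-1}-\eta_t(\tilde g_t+\alpha w_{t-1})]$. It obtains $w_t$ by rounding each coordinate of $v_t$ toward zero to a multiple of $1/(n\sqrt d)$.

Apart from sampling and evaluating scalar functions, round $t$ takes $O(td)$ operations.

Let $D_{tj}=(y_t-y_j)(x_t-x_j)$. The target of the estimate (1) is
$$\bar g_t(w)=\frac1{t-1}\sum_{j<t}q_{\|w-c_j\|}\big(\langle w,D_{tj}\rangle\big)D_{tj}.$$
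The next lemma holds even though $w_{t-1}$ depends on the noise in the reused messages.

**Lemma 4.** *For every $t\ge2$,*
$$\mathbb E\|g_t-\bar g_t(w_{t-1})\|^2=O\Big(\frac{M^2\sigma^2d\log n}{t-1}\Big).$$

**Theorem 1.** *For $0<\epsilon\le1$ and $0<\delta<1$, Algorithm 1 is $(\epsilon,\delta)$-locally private.*

With moving centers we always choose $\mu$ as follows, ignoring the trivial case of constant $\phi$. Extend $\phi'$ to a continuous function $f$ that is constant on $\pm[4,5]$, linear on $\pm[5,6]$, and zero outside $[-6,6]$. Let $\mu$ satisfy $f(u)=\int e^{\mathrm i\lambda u}d\mu(\lambda)$.

**LocPairStrC** uses moving centers, $\eta_t=4/(\alpha(t-1))$ and $m=C_0\sqrt{\alpha^{-1}\log(2/\alpha)}$, where $C_0$ is a large constant.

**Theorem 2.** *Under Assumption 1 with $\alpha>0$, LocPairStrC satisfies*
$$\mathbb E\mathcal R\le\exp\Big(O\big(\sqrt{\alpha^{-1}\log(2/\alpha)}\big)\Big)\,\sigma^2d\log^2n .$$

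**Remark 2.** The bandwidth here does not grow with $n$, so an old summary can have constant bias at a distant model. However, the bias vanishes at the summary's center. It can therefore be large only when the current model or the center is far from the comparator. Strong convexity then supplies a negative term in the regret that pays for the bias.

For $\alpha=0$, **LocPairC** is Algorithm 1 with $\eta_t=1/(\sigma\sqrt{dn})$. Its remaining parameters are given in the proof.

**Theorem 3.** *Under Assumption 1 with $\alpha=0$, LocPairC achieves the following bounds.*

*(a) For every $\phi$, $\;\mathbb E\mathcal R=O(n/\log^2n+\sigma\sqrt d\,n^{2/3})$.*

*(b) If $\phi$ extends analytically to a neighborhood of $[-4,4]$, then $\mathbb E\mathcal R=O_\phi(n^{1-c}+\sigma\sqrt d\,n^{2/3})$ for some $c=c(\phi)>0$.*

*(c) For the logistic loss, $\;\mathbb E\mathcal R=O(\sigma\sqrt{dn}\log^{3/2}n)$.*

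## Lower Bounds for Pan-Private Pairwise Learning

### Regret Induced by High-Order Differences

For independent uniform signs $\xi_1,\dots,\xi_k$, define
$$\tau_k(b,h)=\mathbb E\Big[\xi_1\cdots\xi_k\,\phi'\Big(b+h\sum_j\xi_j\Big)\Big]=2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\phi'\big(b+(2j-k)h\big).\tag{2}$$

**Theorem 4.** *Let $\phi$ satisfy Assumption 1 with $\phi'(0)=-\gamma<0$, and let $0<a\le1/4$. There are $c>0$ and $n_0$, depending only on $a$ and $\gamma$, with the following property. Suppose that*
$$n\ge n_0,\quad \epsilon\le\log n,\quad\delta\le1/n,\quad k\ge4\log_2n,\quad d\ge2k+1,$$
*and let $|b|\le4-12a$ and $0<h\le a^2/k$. Then every $(\epsilon,\delta)$-pan-private learner has a stream on which*
$$\mathbb E\mathcal R\ge c\,n\,\tau_k(b,h)^2-O(\sqrt n)-\alpha n/2 .$$

The stream starts with negative records whose coordinates obey an unknown parity constraint. A private memory retains almost nothing about the sign of this parity. Further negative records then move the optimum to a place where that sign affects the gradient. When positive records arrive, the learner needs a sign that it no longer has.

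### Optimal Regret and the Role of Analyticity

Let $\mathcal R^*_{n,d}(\phi)$ be the best worst-case expected regret of a $(1,1/n)$-pan-private learner when $\alpha=0$.

**Theorem 5.**

*(a) There is a fixed $\phi^\star$ satisfying Assumption 1 such that, as $n\to\infty$ with $33\log_2n\le d\le\sqrt n$,*
$$\mathcal R^*_{n,d}(\phi^\star)=\Theta\Big(\frac n{\log^2n}\Big)\qquad\text{and}\qquad\sup_\phi\mathcal R^*_{n,d}(\phi)=\Theta\Big(\frac n{\log^2n}\Big).$$

*(b) In the same range, the squared hinge loss has $\mathcal R^*_{n,d}=\Omega(n/\log^3n)$.*

*(c) Let $\phi$ satisfy Assumption 1 with $\phi'(0)<0$, and let $d=\lceil33\log_2n\rceil$. If $\phi$ is analytic on a neighborhood of $[-4,4]$, then $\mathcal R^*_{n,d}(\phi)=O(n^{1-c})$ for some $c>0$. Conversely, such a bound implies that $\phi$ is analytic on $(-4,4)$.*

**Remark 3.** The proof of (a) gives regret at least $c_1n/\log^2n-\alpha n/2$ for the regularized loss, where $c_1>0$ is a constant. Take $\alpha$ small and $n=\lfloor\exp\sqrt{c_1/\alpha}\rfloor$. The regret is then $\exp(\Omega(\alpha^{-1/2}))$, while $d$, $\sigma^2$ and $\log n$ are all $O(\alpha^{-1/2})$. Thus the exponent in Theorem 2 is optimal up to the factor $\sqrt{\log(2/\alpha)}$. This also explains why the usual reduction from convex to strongly convex losses, used by Huai et al., no longer gives a polynomial rate.

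## Conclusion

For smooth convex AUC losses, protecting the learner's memory raises the optimal regret from $\tilde O(\sqrt n)$ to $\Theta(n/\log^2n)$ in logarithmic dimension. Fixed regularization or an analytic loss restores polynomially sublinear regret, even under local privacy. Our bounds are asymptotic and their constants are not optimized. We leave open the remaining factor of $\log n$ for the squared hinge loss, the optimal rates in fixed dimension, and the corresponding question for metric learning.

## Supplementary Material

### Proof of Lemma 4

Let $\mathcal F_j$ be generated by the first $j$ rounds. The center $c_j$ is $\mathcal F_{j-1}$-measurable. Fix $t$, a point $w\in\mathcal C$ and a unit vector $e$. In the next two steps we condition on $\mathcal F_{j-1}$.

*Mean.* The factor $\exp(\langle p_j,\zeta_j\rangle/m_j-\|p_j\|^2/2m_j)$ is the density of $\mathcal N(p_j,m_jI)$ with respect to $\mathcal N(0,m_jI)$. The Gaussian characteristic function therefore gives
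$$\mathbb E[W_jF_j\mid\lambda_j]=\frac{d\mu}{dP}(\lambda_j)\,K(\lambda_j,\|w-c_j\|)\,e^{2\mathrm i\lambda_j\langle w,s_j\rangle}.$$
Also $D_{tj}=2\cdot\mathbf 1[y_t\ne y_j](s_t+s_j)$. Averaging over the noise and $\lambda_j$, we get
$$\mathbb E\Big[2W_je^{2\mathrm i\lambda_j\langle w,s_t\rangle}\big(A_j^{-y_t}s_t+B_j^{-y_t}\big)\Big]=q_{\|w-c_j\|}(\langle w,D_{tj}\rangle)D_{tj}.\tag{3}$$

*Moments.* The density above has second moment $e^{\|p_j\|^2/m_j}$. For both choices of centers, $|K|\le1$, and $\|p_j\|\le m_j$ whenever the cutoff is nonzero. Since $|d\mu/dP|=Me^{-m_j}$, it follows that $\mathbb E|W_j|^2\le M^2$.

Write $\langle e,\hat g_t(w)\rangle=\frac1{t-1}\sum_{j<t}X_j$, with one term for each summand of (1). By (3), the mean of $X_j$ differs from the corresponding summand of $\langle e,\bar g_t(w)\rangle$ by at most
$$4\,\mathbb E\big[|W_j|\mathbf 1[|W_j|>\Lambda_t]\big]\le4M^2/\Lambda_t .$$
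Given $(\lambda_j,\zeta_j)$, the scalar $\langle e,A_j^{-y_t}s_t+B_j^{-y_t}\rangle$ is complex Gaussian. Its mean has modulus at most $2$, and its real and imaginary parts have variance at most $2\sigma^2$. As $\sigma\ge1$,
$$\mathbb E|X_j|^p\le p!\,(C\sigma)^pM^2\Lambda_t^{p-2}\qquad(p\ge2).$$
The conditionally centered variables thus satisfy Lemma 2 with $v=O(\sigma^2M^2)$ and $B=O(\sigma\Lambda_t)$.

*Uniformity.* By the rounding in Step 5, $w_{t-1}$ lies in a fixed set of at most $(3n\sqrt d)^d$ points. Let $w$ range over this set, and let $e$ range over a $\frac12$-net of the sphere with at most $5^d$ points. Lemma 2 with $H=O(d\log n)$ gives
$$\mathbb E\max_w\|\hat g_t(w)-\bar g_t(w)\|^2=O\Big(\frac{\sigma^2M^2H}{t-1}+\frac{\sigma^2\Lambda_t^2H^2}{(t-1)^2}+\frac{M^4}{\Lambda_t^2}\Big)=O\Big(\frac{M^2\sigma^2d\log n}{t-1}\Big).$$
Finally, $\|\bar g_t\|\le8$, so the projection in Step 4 cannot increase the error. ∎

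### Proof of Theorem 1

Fix the transcript, including Step 1 of round $t$. Since $|F_t|\le1$, the user's entire message has norm at most $\sqrt{2+64}$ before noise is added. Its sensitivity is at most $2\sqrt{66}<17$, and Lemma 1 applies. ∎

### A Common Regret Bound

Let $w^*$ be a best fixed model for the stream. Put $\Delta_t=\|w_{t-1}-w^*\|$ and $e_t=\|g_t-\bar g_t(w_{t-1})\|$. Measure the failure of $q_r$ to be the derivative of $\phi$ by
$$E_r(u,u^*)=\phi(u)-\phi(u^*)-q_r(u)(u-u^*),$$
$$\mathcal E=\sum_{t=2}^n\frac1{t-1}\sum_{j<t}E_{\|w_{t-1}-c_j\|}\big(\langle w_{t-1},D_{tj}\rangle,\langle w^*,D_{tj}\rangle\big).$$
Expanding the loss gives the identity
$$\mathcal R=\mathcal E+\sum_{t=2}^n\Big(\langle\bar g_t(w_{t-1})+\alpha w_{t-1},\,w_{t-1}-w^*\rangle-\frac\alpha2\Delta_t^2\Big).$$

We make three replacements in the inner product. Replacing $\bar g_t(w_{t-1})$ by $g_t$ costs at most $e_t\Delta_t$. Replacing $w_{t-1}-w^*$ by $v_{t-1}-w^*$ then costs $O(1/n)$, because rounding moves a point by at most $1/n$. Replacing $g_t$ by $\tilde g_t$ leaves the expectation unchanged.

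For $G_t=\tilde g_t+\alpha w_{t-1}$, the projected update satisfies (Zinkevich 2003)
$$\langle G_t,v_{t-1}-w^*\rangle\le\frac{\|v_{t-1}-w^*\|^2-\|v_t-w^*\|^2}{2\eta_t}+\frac{\eta_t}2\|G_t\|^2 ,$$
and $\mathbb E\|G_t\|^2=O(\sigma^2d)$. Summing, with the convention $1/\eta_1=0$, yields
$$\mathbb E\mathcal R\le\mathbb E\Big[\mathcal E+\sum_{t=2}^n\Big(e_t\Delta_t-\frac\alpha2\Delta_t^2+\Big(\frac1{2\eta_t}-\frac1{2\eta_{t-1}}\Big)\|v_{t-1}-w^*\|^2\Big)\Big]+O\Big(1+\sigma^2d\sum_{t=2}^n\eta_t\Big).\tag{4}$$

**Lemma 5.** *With moving centers, $M=O(e^m)$ and $q_r$ is real with $|q_r|\le1$. Moreover, for $u,u^*\in[-4,4]$ and $h=2r/m$,*
$$E_r(u,u^*)\le C\min\{h^2,\;h|u-u^*|\}.$$

*Proof.* The extension $f$ is $1$-Lipschitz, bounded by $1$, and supported on $[-6,6]$. By Cauchy–Schwarz and Plancherel, $|\mu|(\mathbb R)=O(\|f\|_2+\|f'\|_2)=O(1)$, so $M=O(e^m)$. Fubini's theorem gives $q_r(u)=\mathbb Ef(u+hZ)$, which is real and bounded by $1$.

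By convexity,
$$E_r(u,u^*)\le(\phi'(u)-q_r(u))(u-u^*)\le h\,\mathbb E|Z|\,|u-u^*|.$$

For the other bound, extend $\phi$ to $\mathbb R$ by its tangent lines at $\pm4$, and set $\psi(u)=\mathbb E\phi(u+hZ)$. Then $\psi$ is convex and $0\le\psi-\phi\le h^2\mathbb EZ^2/2$. We have $f=\phi'$ on $[-5,5]$ and $|f-\phi'|\le1$ everywhere. Hence, on $[-4,4]$,
$$|q_r-\psi'|\le\Pr[h|Z|>1]\le h^2\mathbb EZ^2 .$$
Since $|u-u^*|\le8$,
$$\phi(u)-\phi(u^*)\le\psi'(u)(u-u^*)+O(h^2)\le q_r(u)(u-u^*)+O(h^2).\qquad∎$$

### Proof of Theorem 2

We may assume $m\ge3$. Let $\theta=1/\log m\in(0,1)$. For the pair $(t,j)$ we have $r=\|w_{t-1}-w_{j-1}\|\le\Delta_t+\Delta_j$ and $|u-u^*|\le4\Delta_t$. Take a weighted geometric mean of the two bounds in Lemma 5. Since $m^\theta=e$,
$$E_r(u,u^*)\le C(r/m)^{2-\theta}\Delta_t^\theta\le\frac{C'}{m^2}\big(\Delta_t^2+\Delta_t^\theta\Delta_j^{2-\theta}\big).$$

Hardy's inequality states that taking running averages increases the $\ell_p$ norm of a sequence by a factor of at most $p/(p-1)$. For $p=2/(2-\theta)$ this factor is $2/\theta$. Together with Hölder's inequality, it gives
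$$\sum_{t=2}^n\Delta_t^\theta\cdot\frac1{t-1}\sum_{j<t}\Delta_j^{2-\theta}\le\frac2\theta\sum_{t=1}^n\Delta_t^2 .$$
As $\Delta_1=\Delta_2$, choosing $C_0$ large enough ensures
$$\mathcal E\le\frac{C''\log m}{m^2}\sum_{t=2}^n\Delta_t^2\le\frac\alpha8\sum_{t=2}^n\Delta_t^2 .$$

In (4), we also have $e_t\Delta_t\le\frac\alpha8\Delta_t^2+\frac2\alpha e_t^2$. The step-size term equals $\frac\alpha8\|v_{t-1}-w^*\|^2\le\frac\alpha8\Delta_t^2+O(1/n)$. The term $-\frac\alpha2\Delta_t^2$ absorbs these three multiples of $\Delta_t^2$. Lemma 4 now gives
$$\mathbb E\mathcal R\le\frac2\alpha\sum_{t=2}^n\mathbb Ee_t^2+O\Big(\frac{\sigma^2d\log n}\alpha\Big)=O\Big(\frac{e^{2m}}\alpha\,\sigma^2d\log^2n\Big).$$
Since $1/\alpha\le e^{O(m)}$, the theorem follows. ∎

### Proof of Theorem 3

With $\alpha=0$ and the constant step size, (4), Lemma 4 and $\Delta_t\le2$ give
$$\mathbb E\mathcal R\le\mathbb E\mathcal E+O\big((1+M)\,\sigma\sqrt{dn\log n}\big).\tag{5}$$

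(a) Use moving centers with $m=\frac18\log n$. Since $r\le2$, Lemma 5 gives $\mathcal E\le Cn/m^2$ and $M=O(n^{1/8})$. Substitute these into (5).

For (b) and (c) we use fixed centers. Then $q_r=q$ does not depend on $r$, and convexity gives $\mathcal E\le8n\max_{[-4,4]}|q-\phi'|$.

(b) The function $x\mapsto\phi'(8\arcsin(x\sin\frac12))$ is analytic near $[-1,1]$. Its Chebyshev coefficients therefore decay geometrically, and its degree-$k$ truncation $Q_k$ has uniform error $O_\phi(e^{-c'k})$ for some $c'>0$ (Trefethen 2013, Theorems 8.1 and 8.2). Set
$$q(u)=Q_k\Big(\frac{\sin(u/8)}{\sin(1/2)}\Big).$$
This is a trigonometric polynomial with frequencies of modulus at most $k/8$. Let $\mu$ be the discrete measure given by its coefficients.

The monomial coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $(1+\sqrt2)^j$. Hence
$$M=O_\phi\Big(\Big(\frac{(1+\sqrt2)\,e^{1/4}}{\sin(1/2)}\Big)^k\Big)=O_\phi(7^k).$$
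Take $k=\lfloor\frac1{16}\log n\rfloor$. Then $M=O_\phi(n^{1/8})$ and $\mathcal E\le O_\phi(n^{1-c'/16})$. The requirement $|q|\le2$ holds for large $n$, and smaller $n$ are absorbed into the constant.

(c) The logistic loss has the representation
$$\phi'(u)=-\frac12+\frac12\tanh\frac u2=-\frac12+\int_0^\infty\frac{\sin\lambda u}{\sinh\pi\lambda}\,d\lambda .$$
Let $\mu$ have an atom of mass $-\frac12$ at $0$ and density $1/(2\mathrm i\sinh\pi\lambda)$ on $|\lambda|\ge1/n$. On $[-4,4]$, the omitted frequencies contribute at most $4/(\pi n)$. So $|q|\le2$ and $\mathcal E\le O(1)$. Because $2<\pi$, we have $M=\int e^{1+2|\lambda|}d|\mu|=O(\log n)$. Apply (5). ∎

### Proof of Theorem 4

Let $U$ be uniform on $\{\pm1\}^{2k}$, and let $T$ be a uniformly random $k$-subset of $\{1,\dots,2k\}$. Put $\chi_T(\xi)=\prod_{j\in T}\xi_j$. For $\nu\in\{\pm1\}$, let $U_{T,\nu}$ have density $1+\nu\chi_T$ with respect to $U$.

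The next lemma is the hybrid argument of Cheu and Ullman (2021), in a form that allows $T$ to be revealed afterwards.

**Lemma 6.** *Fix a map $\xi\mapsto z(\xi)$ into records. Give an $(\epsilon,\delta)$-pan-private learner $N_1$ independent records $z(\xi)$ with $\xi\sim U_{T,\nu}$, and let $Q_{T,\nu}$ be the law of its resulting state. Then*
$$\mathbb E_T\,\mathrm{TV}(Q_{T,+},Q_{T,-})\le N_1\big(e^\epsilon2^{-k/2}+\delta\big).$$

*Proof.* In hybrid $j$, draw the first $j$ records using $U$ and the others using $U_{T,\nu}$. Let $P_\xi$ be the law of $S_j$ when the first $j-1$ records use $U$ and record $j$ is $z(\xi)$. This law does not depend on $T$.

Hybrids $j-1$ and $j$ process $S_j$ in the same way. The total variation distance between their final states is therefore at most $\frac12\|\mathbb E_U[\chi_T(\xi)P_\xi]\|_1$.

Fix any $\xi_0$. Privacy gives $P_\xi(E)\le e^\epsilon P_{\xi_0}(E)+\delta$ for all events $E$. Taking the minimum of the measures $P_\xi$ and $e^\epsilon P_{\xi_0}$, we can write
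$$P_\xi=f_\xi P_{\xi_0}+R_\xi ,$$
where $0\le f_\xi\le e^\epsilon$ and $R_\xi$ is a nonnegative measure of mass at most $\delta$. For each state $s$, Parseval's identity and Cauchy–Schwarz give
$$\mathbb E_T\big|\mathbb E_U[\chi_T(\xi)f_\xi(s)]\big|\le e^\epsilon\binom{2k}k^{-1/2}\le e^\epsilon2^{-k/2}.$$
Integrating over $s$ shows that consecutive hybrids have average distance at most $\frac12(e^\epsilon2^{-k/2}+\delta)$. The last hybrid does not depend on $\nu$. Sum over $j$ and over both signs. ∎

The regularizer is nonnegative for the learner and costs the comparator at most $\alpha n/2$ in total. It thus suffices to prove the theorem for $\alpha=0$.

*The stream.* Use orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{2k}$, and identify $\xi$ with $\sum_{j\ge1}\xi_j\mathbf e_j$. Set
$$s_0=\min\{a/2,\gamma/8\},\qquad N=\lceil n/2\rceil,\qquad N_1=\lfloor s_0\gamma N/4\rfloor,\qquad\beta=N_1/N.$$
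For large $n$ we have $s_0\gamma/8\le\beta\le s_0\gamma/4\le1/32$. Let $x_+=(1-a)\mathbf e_0$. Draw $T$ and $\nu$ uniformly, and present three blocks:

1. $N_1$ negative records with features $-x_+-a\xi/\sqrt{2k}$, for independent $\xi\sim U_{T,\nu}$;
2. $N-N_1$ negative records with feature $x_+-\vartheta/2$;
3. $n-N$ positive records with feature $x_+$.

The vector $\vartheta$ is chosen below. It depends on $T$ but not on $\nu$, and $\|\vartheta\|\le2a$. All features therefore lie in the unit ball.

Let $D(\xi)=4(1-a)\mathbf e_0+2a\xi/\sqrt{2k}$, which has norm at most $4$. Define
$$J_\nu(w)=\beta\,\mathbb E_{U_{T,\nu}}\phi(\langle w,D(\xi)\rangle)+(1-\beta)\,\phi(\langle w,\vartheta\rangle),\qquad J=\tfrac12(J_++J_-).$$
Let $\hat J$ be $J_\nu$ with the expectation replaced by the average over the first block. Pairs with equal labels have constant loss, so
$$\mathcal R=\sum_{t>N}\frac N{t-1}\Big(\hat J(w_{t-1})-\min_{\mathcal C}\hat J\Big).$$
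The weights lie in $[\frac12,1]$. Given $(T,\nu)$, we have $\mathbb E\min\hat J\le\min J_\nu$. Symmetrization and contraction give $\mathbb E\sup_{\mathcal C}(J_\nu-\hat J)\le8\beta/\sqrt{N_1}\le8/\sqrt N$. Hence
$$\mathbb E\mathcal R\ge\frac12\sum_{t>N}\mathbb E\Big[J_\nu(w_{t-1})-\min_{\mathcal C}J_\nu\Big]-O(\sqrt n).\tag{6}$$

*Placing the optimum.* Let
$$w^0=\frac b{4(1-a)}\,\mathbf e_0+\frac{h\sqrt{2k}}{2a}\sum_{j\in T}\mathbf e_j .$$
The two summands have norms at most $1-2a$ and $a$, so $\|w^0\|\le1-a$. Also $\langle w^0,D(\xi)\rangle=b+h\sum_{j\in T}\xi_j$.

Put $p=\mathbb E_U[\phi'(\langle w^0,D\rangle)D]$, so that $\|p\|\le4$. For $\vartheta=sp$,
$$\nabla J(w^0)=\big[\beta+(1-\beta)\,s\,\phi'(s\langle w^0,p\rangle)\big]\,p .$$
The bracket is positive at $s=0$. At $s=s_0$, the argument of $\phi'$ has modulus at most $\gamma/2$, so $\phi'\le-\gamma/2$ there and the bracket is nonpositive. Choose $s\in[0,s_0]$ at which it vanishes. Then $\|\vartheta\|\le2a$, and $w^0$ minimizes the convex function $J$.

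*Separating the two signs.* By (2), the derivative of $J_\nu$ at $w^0$ in direction $\mathbf e_0$ is $\nu g$, where
$$g=4(1-a)\,\beta\,\tau_k(b,h).$$
The point $w^0-\nu g\,\mathbf e_0/16$ lies in $\mathcal C$, since $|g|/16\le\beta/4\le a$. As $J_\nu$ is $16$-smooth, this gives $\min J_\nu\le J_\nu(w^0)-g^2/32$. Consequently, every $w\in\mathcal C$ satisfies
$$\sum_{\nu=\pm1}\big(J_\nu(w)-\min J_\nu\big)\ge2J(w)-2J(w^0)+\frac{g^2}{16}\ge\frac{g^2}{16}.\tag{7}$$

*Conclusion.* Given $T$, the last two blocks do not depend on $\nu$. By Lemma 6, for each $t>N$, the laws of $w_{t-1}$ under the two signs have average total variation distance at most $2N_1/n\le1/16$.

Both terms in (7) are nonnegative. Integrating (7) against the common part of the two laws shows that each expectation in (6) is at least $\frac12\cdot\frac{15}{16}\cdot\frac{g^2}{16}$. This proves the bound for the random stream, and hence for some fixed stream. ∎

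### Proof of Theorem 5

For (a) and (b), take $a=1/4$. Let $k=4^l$ be the least power of $4$ that is at least $4\log_2n$, and let $h=1/(16k)$. Then $2k+1\le33\log_2n$, so Theorem 4 applies to every $|b|\le1$.

(a) The upper bounds follow from Theorem 3(a). For the lower bound, put $I_j=[2^{-j},2^{1-j}]$ and $\omega_j=8\pi4^j$ for $j\ge1$. Define $\rho(u)=\sin(\omega_ju)/\omega_j$ on $I_j$, and $\rho=0$ outside these intervals.

The function $\rho$ vanishes at the endpoints of every $I_j$. It is $1$-Lipschitz and satisfies $|\rho(u)|\le u^2/(8\pi)$. Define $\phi^\star$, up to an additive constant, by
$$(\phi^\star)'(u)=-\frac12+\frac{u+\rho(u)}{16}.$$
This derivative is nondecreasing, $\frac18$-Lipschitz and bounded by $1$ in modulus. Thus Assumption 1 holds, with $\gamma=\frac12$.

Let $b=3\cdot2^{-l-1}+h$, $X=h\sum_{j\le k}\xi_j$ and $\chi=\xi_1\cdots\xi_k$. The affine part of $(\phi^\star)'$ contributes nothing to (2), so
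$$\tau_k(b,h)=\tfrac1{16}\,\mathbb E[\chi\,\rho(b+X)].$$
We have $\omega_lh=\pi/2$, $e^{\mathrm i\omega_lb}=\mathrm i$ and $\xi_je^{\mathrm i\pi\xi_j/2}=\mathrm i$. As $4$ divides $k$, it follows that $\chi\sin(\omega_l(b+X))=1$ identically. Hence $\chi\rho(b+X)=1/\omega_l$ whenever $b+X\in I_l$.

If $b+X\notin I_l$, then $|X|\ge2^{-l-2}$. Since $\mathbb EX^2=4^{-l}/256$, this event has probability at most $1/16$. On it, $|b+X|\le9|X|$, so its contribution to the expectation has modulus at most $81\,\mathbb EX^2/(8\pi)=81/(256\,\omega_l)$. Therefore
$$\tau_k(b,h)\ge\frac1{16\,\omega_l}\Big(\frac{15}{16}-\frac{81}{256}\Big)\ge\frac1{256\pi k}.$$
For large $n$, Theorem 4 gives regret at least $c_1n/\log^2n-\alpha n/2$. Setting $\alpha=0$ proves (a).

(b) Take $b=1$ and write $\Sigma_k=\sum_{j\le k}\xi_j$. Then $\phi'(1+h\Sigma_k)=-h(|\Sigma_k|-\Sigma_k)/10$. For every even integer $x$,
$$\mathbb E\big[\xi_{k-1}\xi_k\,|x+\xi_{k-1}+\xi_k|\big]=\tfrac14\big(|x+2|+|x-2|-2|x|\big)=\mathbf 1[x=0].$$
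The product $\xi_1\cdots\xi_{k-2}$ is constant on the event $\Sigma_{k-2}=0$. Hence
$$|\tau_k(1,h)|=\frac h{10}\Pr[\Sigma_{k-2}=0]=\Omega(k^{-3/2}),$$
and Theorem 4 gives the claim.

(c) Sufficiency follows from Theorem 3(b). For necessity, suppose that $\mathcal R^*_{n,d}(\phi)=O(n^{1-c})$, and fix $a\in(0,\frac14]$. For each large $k$, apply Theorem 4 with $n=\lfloor2^{k/4}\rfloor$. Its conditions hold, and we obtain
$$\tau_k(b,h)^2=O_{a,\phi}\big(n^{-c}+n^{-1/2}\big)$$
uniformly over $|b|\le4-12a$ and $0<h\le a^2/k$. Since always $|\tau_k|\le1$, there are $C$ and $\varrho<2$ such that $2^k|\tau_k(b,h)|\le C\varrho^k$ for all $k\ge1$ and all such $b,h$.

Let $I\subseteq[-4+12a,\,4-12a]$ be a compact interval of length at most $2a^2$. For $u<v$ in $I$, take $b=(u+v)/2$ and $h=(v-u)/(2k)$. By (2), $2^k\tau_k(b,h)$ is exactly the difference in Lemma 3 for $f=\phi'$. Exchanging $u$ and $v$ does not change its modulus. Thus $\phi'$ is analytic in the interior of $I$. As $a$ and $I$ vary, these interiors cover $(-4,4)$. ∎
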